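# Exact Error Margins for Steering to a Constraint Boundary under Proportional Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proportional error bound vanishes at the target, so a tube built on it can shrink to a point. We ask how much error can be tolerated when the target lies on the boundary of the constraint set. We assume a continuously differentiable predictor, errors that may vary in time, and the Mangasarian–Fromovitz constraint qualification. The margin over all causal controllers equals the supremum over polytopic certificates for the linearization. It is positive exactly when a decaying real mode points strictly into the constraints and dominates the uncontrollable dynamics. Deciding this is NP-hard, even for controllable linear systems. For a given contraction-based tube, a one-parameter family of second-order cone programs gives the threshold at which nontrivial terminal ingredients exist. For a fully actuated integrator with an isotropic error bound and active state constraints, the optimal margin and convergence rate have closed forms, and tube model predictive control comes arbitrarily close to both. The results are local, and the cases of equality at the thresholds are left open.

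## I. Introduction

Many control tasks end on a constraint. A vehicle stops against a dock, a tool comes to rest on a surface, and a process is most profitable at an operating limit. Robust model predictive control (MPC) usually backs the target away from such a constraint, because a model error of fixed size could push the state across it.

*Proportional Error Bounds.* Higuchi and Sato [1] recently combined a reprojected bilinear Koopman predictor with a robust control contraction metric (RCCM). Their tube is driven by the error bound of SafEDMD [2], which vanishes at the target. The usual reason for backing off therefore disappears. Nevertheless, [1] assumes that no constraint is active at the target.

*Targets on the Boundary.* With an active constraint, the terminal set of [1] forces the last tube radius to be zero, and the MPC problem becomes feasible only at the target itself. Any remedy faces a race, since the error and the distance to the constraint both vanish linearly. We determine when some controller wins this race, and when a contraction-based tube does.

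*Related Work.* The other stability result with proportional errors and state constraints that is closest to [1] also assumes an interior target [3]. The lifted-space scheme [4] uses a constant bound and proves input-to-state stability. For known linear systems, boundary targets have been studied in MPC [5], [6] and through invariant sets and eigenstructure assignment [7]. Real eigenvectors are known to govern systems with conic constraints [8], [9], so their appearance here is expected. These works do not quantify tolerance to model error.

For interior targets, Blanchini [10] showed that polyhedral Lyapunov functions lose nothing for uncertain linear systems. Theorem 1 is a boundary counterpart and uses the vertex feedback of [11]. Its additional difficulty is that the relevant sets need not contain a neighborhood of the target.

*Contributions.* Under the assumptions of Section II, we prove the following.

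- The error margin over all causal controllers depends only on first-order data, and static feedback suffices below it (Theorem 1).
- An explicit spectral condition decides whether the margin is positive and which convergence rates are possible (Theorem 2). Checking it is NP-hard (Theorem 3).
- The tube of [1] has a computable threshold. Below it no terminal ingredients help, and above it we construct them (Theorems 4 and 5).
- For a fully actuated integrator with an isotropic bound and active state constraints, no controller improves on the thresholds of tube MPC (Theorem 6).

| Work | Target | Model error | Main statement |
|---|---|---|---|
| [1], [3] | Interior | Proportional | Sufficient conditions for stability |
| [5]–[7] | Boundary | Known linear model | Existence, limitations, design |
| This paper | Boundary | Proportional | Exact margin over all causal controllers |

*Organization.* Section II defines the problem, Section III contains the results and proofs, and Section IV applies them to the two systems of [1].

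*Notation.* We write $\zeta=(x,u)\in\mathbb R^n\times\mathbb R^m$ and $\Pi\zeta=x$. The closed Euclidean unit ball in $\mathbb R^n$ is $\mathbb B$, and $\|x\|_M^2=x^\top Mx$. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones.

## II. Preliminaries

### A. Problem Setup

The constraint set $\mathcal Z=\{\zeta: h_j(\zeta)\le0,\ j=1,\dots,n_h\}$ is compact, and each $h_j$ is $C^1$. The first $p\ge1$ constraints are active at the target: $h_j(0)=0$ for $j\le p$, and $h_j(0)<0$ for $j>p$.

The sampled plant $x_{k+1}=F(\zeta_k)$ is unknown. We have a $C^1$ predictor $\hat F$ with $\hat F(0)=0$ such that, on $\mathcal Z$,

$$\|F(\zeta)-\hat F(\zeta)\|\le r(\zeta):=c_x\|\Phi(x)\|+c_u\|u\|.\tag{1}$$

Here $c_x,c_u>0$. The lifting map $\Phi$ is $C^1$, vanishes at $0$, and has $x$ as its first $n$ components. In [1], the bound (1) holds with high probability over the data, under a hypothesis on the projection error. Our statements are deterministic given (1).

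To measure robustness, we scale the bound by a *level* $\gamma>0$:

$$x_{k+1}\in\hat F(\zeta_k)+\gamma\, r(\zeta_k)\mathbb B.\tag{2}$$

Level $1$ is the uncertainty model of [1].

**Definition 1.** A controller is any sequence of maps $u_k=\pi_k(x_0,\dots,x_k)$. It *docks from $x_0$ at level $\gamma$ and rate $\theta\in(0,1]$* if every closed-loop solution of (2) satisfies $\zeta_k\in\mathcal Z$ for all $k$ and $\theta^{-k}\zeta_k\to0$. The *margin* $\gamma^*(\theta)$ is the supremum of the levels at which some controller docks at rate $\theta$ from some $x_0\ne0$. It is zero if there is no such level.

Rate $1$ means plain convergence. Controllers may be discontinuous and have unlimited memory, and convergence need not be uniform over the errors.

Let $[A\ B]=D\hat F(0)$, and let $H$ have rows $H_j=-Dh_j(0)$, $j\le p$. Define the norm $r_0(\zeta)=c_x\|D\Phi(0)x\|+c_u\|u\|$. Then

$$\hat F(\zeta)=Ax+Bu+o(\|\zeta\|),\quad r(\zeta)=r_0(\zeta)+o(\|\zeta\|),\quad h_j(\zeta)=-H_j\zeta+o(\|\zeta\|).\tag{3}$$

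The following constraint qualification is assumed throughout.

**Assumption 1.** There is $\zeta^\circ$ with $H\zeta^\circ>0$.

### B. Modes

A *mode of rate $\lambda\in\mathbb R$* is a pair $\omega=(v,\nu)$ with $Av+B\nu=\lambda v$. It is *inward* if $H\omega>0$.

Let $\mathcal R$ be the reachable subspace of $(A,B)$, and let $\bar A$ be the map induced by $A$ on $\mathbb R^n/\mathcal R$. Its spectral radius is $\rho_u$, with $\rho_u=0$ if $\mathcal R=\mathbb R^n$. We use two facts.

- **(F1)** If a mode has $v\notin\mathcal R$, then its rate is an eigenvalue of $\bar A$.
- **(F2)** If a mode $\omega$ of rate $\lambda$ has $v\in\mathcal R$, then there are modes of rate $\lambda'$ that tend to $\omega$ as $\lambda'\to\lambda$.

The second follows from the Hautus test, since $(v,\nu)\mapsto(A-\lambda I)v+B\nu$ maps $\mathcal R\times\mathbb R^m$ onto $\mathcal R$ for every $\lambda$.

### C. Contraction-Based Tubes

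Only the results on tube MPC (TMPC) use the next assumption.

**Assumption 2.** There are a function $V\ge0$ with $V(x,x)=0$, a feedback $\kappa$, and constants $\rho\in(0,1)$ and $\alpha,c_j,C_V>0$ with the following property. If $h_j(\bar\zeta)+c_jV(x,\bar x)\le0$ for all $j$, then $\zeta=(x,\kappa(x,\bar\zeta))$ satisfies

$$\zeta\in\mathcal Z,\qquad\|\zeta-\bar\zeta\|\le C_VV(x,\bar x),\qquad V(x^+,\hat F(\bar\zeta))\le\rho V(x,\bar x)+\alpha r(\bar\zeta)$$

for all $x^+\in\hat F(\zeta)+r(\zeta)\mathbb B$. In addition, $\|(A+BK_0)e\|_{M_0}\le\rho\|e\|_{M_0}$ for all $e$, for some $K_0$ and $M_0\succ0$.

An RCCM $(M,K)$ provides these data with $\rho=\sqrt{1-\rho_c}$, $\alpha=\sqrt{\alpha_2}$, $K_0=K(0)$ and $M_0=M(0)$; see [1, Props. 1 and 2] and [12]. Note that $\rho_u\le\rho$.

A *plan* is a sequence $(\bar\zeta_i,\delta_i)$ with $\delta_i\ge0$ and

$$\bar x_{i+1}=\hat F(\bar\zeta_i),\qquad\delta_{i+1}=\rho\delta_i+\alpha r(\bar\zeta_i),\qquad h_j(\bar\zeta_i)+c_j\delta_i\le0\quad\forall j.\tag{4}$$

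## III. Proposed Method

We first consider arbitrary controllers and then specialize to TMPC.

### A. Exact Error Margin

For a pair $\zeta$ and a set $S$ of pairs, put

$$\mathcal B_\gamma(\zeta)=Ax+Bu+\gamma r_0(\zeta)\mathbb B,\qquad\Omega_S=\operatorname{conv}(\{0\}\cup\Pi S).$$

Let $\mathcal B_\gamma(S)$ be the union of these balls over $S$. Since $r_0$ is a norm,

$$\mathcal B_\gamma\Big(\sum_i t_i\zeta_i\Big)\subseteq\sum_i t_i\mathcal B_\gamma(\zeta_i)\qquad(t_i\ge0).\tag{5}$$

**Definition 2.** A *robust mode of level $\gamma>0$ and rate $\lambda\in(0,1)$* is a nonempty compact set $S\subset\{\zeta:H\zeta>0\}$ with $\mathcal B_\gamma(S)\subseteq\lambda\Omega_S$.

The balls have positive radius, so $\Omega_S$ has nonempty interior.

**Theorem 1.** Let $0<\gamma'<\gamma$ and $\theta\in(0,1]$.

(a) If a controller docks from some $x_0\ne0$ at level $\gamma$ and rate $\theta$, then there is a finite robust mode of level $\gamma'$ and rate less than $\theta$.

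(b) If $S$ is a robust mode of level $\gamma$ and rate $\lambda<\theta$, then there are $s_0>0$ and a static feedback that docks from every point of $s_0\Omega_S$ at level $\gamma'$ and rate $\theta$.

Hence $\gamma^*(\theta)$ is the supremum of the levels of finite robust modes of rate less than $\theta$, or zero if there are none.

*Proof of (b).* By (5), we may take $S$ convex. For $x$ in the cone generated by $\Omega_S$, let $\psi(x)=\min\{s\ge0:x\in s\Omega_S\}$. Choose $u$ so that

$$\zeta=(x,u)\in\psi(x)S.\tag{6}$$

By compactness, $H\zeta\ge\epsilon_0\|\zeta\|\mathbf 1$ for a fixed $\epsilon_0>0$. If $\psi(x)\le s_0$ with $s_0$ small, then (3) gives $\zeta\in\mathcal Z$ and

$$\hat F(\zeta)+\gamma'r(\zeta)\mathbb B\subseteq\mathcal B_\gamma(\zeta)\subseteq\lambda\psi(x)\Omega_S.$$

Thus $\psi(x_k)\le\lambda^k\psi(x_0)$ and $\zeta_k=O(\lambda^k)$.

*Proof of (a). Step 1: localization.* Fix $\epsilon\in(0,\gamma)$. By (3), there is $\eta>0$ such that every $\zeta\in\mathcal Z$ with $\|\zeta\|\le\eta$ satisfies

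$$\mathcal B_{\gamma-\epsilon}(\zeta)\subseteq\hat F(\zeta)+\gamma r(\zeta)\mathbb B,\qquad H\zeta\ge-\epsilon\|\zeta\|\mathbf 1.$$

Call a finite closed-loop sequence $(x_0,\dots,x_k)$ a *history* if its states are nonzero, and call $\theta^{-k}\zeta_k$ its *value*. Every history has a proper extension because $r(\zeta_k)>0$.

There is a history all of whose proper extensions have values of norm at most $\eta$. Otherwise, repeated extension would produce a solution with $\theta^{-k}\zeta_k\not\to0$. Let $S_\epsilon$ be the closure of the set of these values.

For any such extension, each nonzero point of $\mathcal B_{\gamma-\epsilon}(\zeta_k)$ is the last state of a further extension. Dividing by $\theta^k$ and taking closures gives

$$\mathcal B_{\gamma-\epsilon}(S_\epsilon)\subseteq\theta\,\Pi S_\epsilon,\qquad H\xi\ge-\epsilon\|\xi\|\mathbf 1\quad(\xi\in S_\epsilon).$$

Both properties survive scaling, so normalize $\max_{\xi\in S_\epsilon}\|\xi\|=1$. Take a Hausdorff limit along a sequence $\epsilon\to0$, and let $S_0$ be the convex hull of the limit and the origin. Put $Y=\Pi S_0$. Using (5), we obtain

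$$S_0\ne\{0\},\qquad H\xi\ge0\ \text{ on }S_0,\qquad\mathcal B_\gamma(S_0)\subseteq\theta Y.$$

In particular, $Y$ has nonempty interior.

*Step 2: removing the vertex.* The slack between levels $\gamma$ and $\gamma'$ vanishes at the origin, so we cannot yet perturb $S_0$. Let $C$ be the closed cone generated by $S_0$. By homogeneity and continuity, $\mathcal B_\gamma(C)$ lies in the closed cone generated by $Y$.

The interior of the latter cone is the increasing union $\bigcup_{R>0}R\operatorname{int}Y$. It contains the compact set $\mathcal B_{\gamma'}(\{\xi\in C:\|\xi\|=1\})$. Therefore, for small $t>0$, the compact set

$$S_1=\{\xi\in S_0:\|\xi\|\ge t\}\cup\{\xi\in C:\|\xi\|=t\}$$

satisfies $\mathcal B_{\gamma'}(S_1)\subset\theta\operatorname{int}Y$. Since $S_0\subseteq[0,1]S_1$, we have $Y\subseteq\Omega_{S_1}$. Hence

$$\mathcal B_{\gamma'}(S_1)\subset\theta\operatorname{int}\Omega_{S_1}.$$

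*Step 3: discretization.* This inclusion is a uniform strict inequality between support functions on the unit sphere. It persists under small Hausdorff perturbations of $S_1$ and a small decrease of $\theta$. Replace $S_1$ by a fine finite net, translated by a small positive multiple of $\zeta^\circ$. The result is the required robust mode. ∎

**Remark 1.** Online learning cannot raise the margin if the closed loop must stay near the target. Suppose that for every $\eta>0$ there are $x_0\ne0$ and a controller that keep $\zeta_k\in\mathcal Z$ and $\|\zeta_k\|\le\eta$ for every *time-invariant $C^1$* plant with $\|F-\hat F\|\le\gamma r$. Then the conclusion of (a) holds with $\theta=1$.

To see this, use in Step 1 all histories with distinct states and errors strictly inside the bound. Each is produced by $\hat F$ plus finitely many narrow smooth bumps, and their last states are dense in each successor ball.

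### B. Positivity of the Margin

The next lemma extracts a mode from a trajectory. It adapts the resolvent argument behind theorems of Krein–Rutman type [13].

**Lemma 1.** Let $a_k\ge0$ and $\lambda=\limsup a_k^{1/k}\in(0,\infty)$. There is a linear functional $\mathcal L$ on the real sequences $y_k=O(a_k)$ such that:

1. $\mathcal L(a_k)=1$;
2. $\mathcal L(y_k)\ge0$ if $y_k\ge0$ for all large $k$;
3. $\mathcal L(y_{k+1})=\lambda\mathcal L(y_k)$ if both sequences are $O(a_k)$.

*Proof.* For an integer $l\ge2$, choose $t_l\in(\lambda,\lambda/(1-1/l))$. Put $W_k=\sum_{i\ge0}t_l^{-i}a_{k+i}\in(0,\infty)$, so that $W_{k+1}=t_l(W_k-a_k)$.

If $a_k\ge W_k/l$ for all $k\ge l$, then $a_k\le W_k=O\big((t_l(1-1/l))^k\big)$, contradicting the definition of $\lambda$. So there is $k_l\ge l$ with $a_{k_l}<W_{k_l}/l$. Define

$$\mathcal L_l(y_k)=W_{k_l}^{-1}\sum_{i\ge0}t_l^{-i}y_{k_l+i},$$

and let $\mathcal L$ be the limit along a free ultrafilter. The first two properties are immediate. The third follows from $\mathcal L_l(y_{k+1})=t_l\big(\mathcal L_l(y_k)-y_{k_l}/W_{k_l}\big)$. ∎

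We apply $\mathcal L$ componentwise. By positivity, it annihilates $o(a_k)$ terms and satisfies $r_0(\mathcal L(\zeta_k))\le\mathcal L(r_0(\zeta_k))$.

Call $\bar A$ *Perron* if $\rho_u>0$ is an algebraically simple eigenvalue and all other eigenvalues have smaller modulus. Let $\Lambda$ be the set of $\lambda\in(0,1)$ that are rates of inward modes $(v,\nu)$ satisfying one of the following:

- **(i)** $\lambda>\rho_u$;
- **(ii)** $\lambda=\rho_u$, $\bar A$ is Perron, and $v\notin\mathcal R$.

For a controllable pair, $\Lambda$ is simply the set of rates in $(0,1)$ of inward modes.

**Theorem 2.** For $\theta\in(0,1]$, we have $\gamma^*(\theta)>0$ if and only if $\Lambda\cap(0,\theta)\ne\emptyset$.

*Proof. Sufficiency.* Let $\omega=(v,\nu)$ witness $\lambda\in\Lambda\cap(0,\theta)$. Choose $K$ so that $A+BK$ is nilpotent on $\mathcal R$. In case (i), let $E=\mathbb R^n$. In case (ii), let $E\subset\mathbb R^n$ be the kernel of the left eigenvector of $\bar A$ for $\rho_u$. This is a hyperplane that does not contain $v$.

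In both cases $E$ is invariant under $A+BK$, and some norm $|\cdot|$ on $E$ gives $A+BK$ an operator norm less than $\lambda$. For small $\epsilon$, the set

$$S=\{\omega+(e,Ke):e\in E,\ |e|\le\epsilon\}$$

lies in $\{H\zeta>0\}$. Its image under $[A\ B]$ is a compact subset of $\lambda\{v+e:e\in E,\ |e|<\epsilon\}$. That set lies in $\lambda'\operatorname{int}\Omega_S$ for every $\lambda'\in(\lambda,\theta)$. Thus $S$ is a robust mode of some positive level, and Theorem 1(b) applies.

*Necessity.* Theorem 1(a) gives a robust mode $S$ of some level $\gamma>0$ and rate less than $\theta$. Let $\|A'-A\|\le\gamma c_x$, and apply the feedback (6) to the linear system $(A',B)$ from a nonzero $x_0\in\Omega_S$. The trajectory satisfies

$$H\zeta_k\ge\epsilon_0\|\zeta_k\|\mathbf 1,\qquad\lambda:=\limsup\|\zeta_k\|^{1/k}<\theta.\tag{7}$$

Then $(A',B)$ has an inward mode of rate $\lambda$. If $\lambda>0$, take $\omega=\mathcal L(\zeta_k)$ with $a_k=\|\zeta_k\|$. If $\lambda=0$, the infimum of $\|x_{k+1}\|/\|\zeta_k\|$ over the nonzero $\zeta_k$ is zero. Take a limit point of $\zeta_k/\|\zeta_k\|$ along a minimizing sequence.

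If $\mathcal R=\mathbb R^n$, we choose $A'=A$ and conclude by (F2). Now let $\mathcal R\ne\mathbb R^n$. If $\bar A$ is Perron, put $A'=A$ and $\mu=\rho_u$. Otherwise, perturb $A$ slightly without changing it on $\mathcal R$, so that $\bar A'$ has an eigenvalue $\mu$ with $|\mu|>\rho_u$ and no real eigenvalue above $\rho_u$. One of the following does this.

- If $\rho_u=0$, subtract $\epsilon I$ from $\bar A$.
- If an eigenvalue other than $\rho_u$ has modulus $\rho_u$, multiply $\bar A$ by $1+\epsilon$ on its real spectral subspace.
- If $\rho_u$ is a multiple eigenvalue, then $\bar A$ acts on an invariant plane as $\begin{bmatrix}\rho_u&b\\0&\rho_u\end{bmatrix}$ with $b\in\{0,1\}$. Add $\epsilon\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ to this block.

Take a nonzero complex row vector $\chi$ with $\chi A'=\mu\chi$ and $\chi B=0$. Since $\Omega_S$ has nonempty interior, we can choose $x_0$ with $\chi x_0\ne0$. Then $\chi x_k=\mu^k\chi x_0$, so $\lambda\ge|\mu|\ge\rho_u$.

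Consider the resulting inward mode $(v,\nu)$. If $v\in\mathcal R$, it is also a mode of $(A,B)$, and (F2) gives a slightly larger rate satisfying (i). If $v\notin\mathcal R$, then $\lambda\ge|\mu|$ is a real eigenvalue of $\bar A'$ by (F1). This is possible only in the Perron case, where (ii) holds. ∎

Thus $\inf\Lambda$ is a speed limit for every robust controller, even when the linearization is controllable. The common favorable cases are easy to recognize.

**Corollary 1.** Let $(A,B)$ be stabilizable. Suppose there is an inward mode of rate $1$, or $H\begin{bmatrix}(zI-A)^{-1}B\\I\end{bmatrix}$ has full row rank for some $z$. Then $\Lambda$ contains every $\lambda<1$ close enough to $1$.

*Proof.* Stabilizability means $\rho_u<1$. The first case follows from (F1) and (F2). In the second, the rank is full for all but finitely many $z$, so $H\omega=\mathbf 1$ can be solved among the modes of rate $\lambda$. ∎

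**Remark 2.** Suppose the true plant is $C^1$ and satisfies $\|F-\hat F\|\le\gamma_0r$ with $\gamma_0<1$. A controller that docks at level $1$ then also docks for the predictor $F$ at level $1-\gamma_0$. The set $\Lambda$ computed from the true Jacobians must therefore be nonempty. If it is empty, no dictionary or amount of data removes the obstruction.

### C. Computational Complexity

For a controllable pair and a fixed $\lambda$, membership in $\Lambda$ is a linear program. The search over this single scalar is nevertheless hard.

**Theorem 3.** Let $\hat F(\zeta)=Ax+Bu$, $r(\zeta)=\|x\|+\|u\|$ and $\mathcal Z=\{H\zeta\ge0,\ \|\zeta\|^2\le1\}$, with rational $A,B,H$. Deciding whether $\gamma^*(1)>0$ is NP-hard, even if $(A,B)$ is controllable, $H$ involves only the state, and Assumption 1 holds.

The proof forces binary choices with one concave quadratic constraint, as in [14]. It uses a variant of the sawtooth expansion of a parabola in [15].

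*Proof.* Take a 3-SAT formula with $q$ variables. Consider the controllable system with state $(a,b,t_1,\dots,t_{q+1})$ and dynamics

$$a^+=t_1,\qquad t_1^+=b,\qquad b^+=u_1,\qquad t_i^+=u_i\quad(2\le i\le q+1).$$

Impose the constraints

$$0\le t_i\le a\quad(i\le q+1),\qquad t_{i+1}\le8t_i,\quad t_{i+1}\le8(a-t_i)\quad(i\le q),\tag{8}$$

$$t_1-b-7\sum_{i=1}^q64^{-i}t_{i+1}\le64^{-q}a.\tag{9}$$

Give variable $i$ the value $t_i$ and its negation the value $a-t_i$. For each clause, require its three values to sum to at least $3a/4$. All inequalities are strict at $a=b=1$, $t_i=1/2$, so Assumption 1 holds. By Theorem 2, it suffices to show that the formula is satisfiable exactly when there is an inward mode with rate in $(0,1)$.

An inward mode has $a>0$, so we normalize $a=1$. The mode equations then say that $t_1=\lambda$ and $b=\lambda^2$, while $t_2,\dots,t_{q+1}$ are free. Put $\phi(t)=t-t^2$ and $e_i=\phi(t_i)-\phi(t_{i+1}/8)$. Iterating the identity $\phi(t/8)=(7t+\phi(t))/64$ turns (9) into

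$$\sum_{i=1}^q64^{1-i}e_i+64^{-q}\phi(t_{q+1})\le64^{-q}.\tag{10}$$

Suppose an inward mode exists. By (8), every term on the left of (10) is nonnegative, so $e_i\le1/64$. Hence

$$\phi(t_i)\le\tfrac1{64}+\phi(\tfrac18)=\tfrac18<\phi(\tfrac14)\qquad(i\le q).$$

Each literal therefore has value below $1/4$ or above $3/4$. Every clause contains one of the latter kind, so rounding satisfies the formula.

Conversely, take a satisfying assignment and a small $\tau>0$. Set $t_{q+1}=1/2$. Going backward, set $t_i=t_{i+1}/8+\tau$ if variable $i$ is false, and $t_i=1-t_{i+1}/8-\tau$ if it is true. Then (8) and the clause constraints hold strictly. Since $e_i\le\tau$, so does (10). This gives an inward mode of rate $t_1\in(0,1)$. ∎

Unless P = NP, the margin cannot be approximated within any multiplicative factor in polynomial time.

### D. Terminal Set Constraint

Fix a tube satisfying Assumption 2. For $\lambda\in(\rho,1]$, define

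$$\Gamma(\lambda)=(\lambda-\rho)\max\Big\{\min_{j\le p}\frac{H_j\omega}{c_j}:\ \omega\text{ is a mode of rate }\lambda,\ \alpha r_0(\omega)\le1\Big\}.$$

Each value is given by a second-order cone program. Put $\Gamma^*=\sup_{\rho<\lambda<1}\Gamma(\lambda)$. Facts (F1) and (F2) give $\Gamma(1)\le\Gamma^*$.

**Theorem 4.** Under Assumption 2, let an infinite plan satisfy $\bar\zeta_i\to0$ without being identically zero. Then $\lambda=\limsup\|\bar\zeta_i\|^{1/i}$ lies in $(\rho,1]$ and $\Gamma(\lambda)\ge1$.

Consequently, if $\Gamma^*<1$, the TMPC problem of [1] is infeasible at every $x\ne0$, for every horizon and all terminal ingredients satisfying [1, Ass. 2].

*Proof.* By (4), the radius $\delta_i$ is eventually at least a positive multiple of $\rho^i$. Also, $c_1\delta_i\le-h_1(\bar\zeta_i)=O(\|\bar\zeta_i\|)$. Thus $\lambda\in[\rho,1]$, and $\delta_i$, $\delta_{i+1}$ and $\bar x_{i+1}$ are all $O(\|\bar\zeta_i\|)$.

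Apply Lemma 1 with $a_i=\|\bar\zeta_i\|$. Put $\omega=\mathcal L(\bar\zeta_i)$, $d=\mathcal L(\delta_i)$ and $\bar r=\mathcal L(r_0(\bar\zeta_i))>0$. By (3) and (4), $\omega$ is a mode of rate $\lambda$, and

$$(\lambda-\rho)d=\alpha\bar r,\qquad H_j\omega\ge c_jd\quad(j\le p),\qquad r_0(\omega)\le\bar r.$$

Hence $\lambda>\rho$, and the mode $\omega/(\alpha\bar r)$ shows that $\Gamma(\lambda)\ge1$.

Terminal ingredients as in [1, Ass. 2] extend every feasible solution to an infinite plan with summable, positive definite stage cost. If $\Gamma^*<1$, this plan is zero. Then $V(x,0)=0$, and Assumption 2 gives $x=0$. ∎

Now suppose that $\Gamma(\lambda)>1$ for some $\lambda\in(\rho,1)$. Choose a mode $\omega=(v,\nu)$ of rate $\lambda$ and a number $\beta>0$ with

$$\alpha r_0(\omega)<(\lambda-\rho)\beta,\qquad c_j\beta<H_j\omega\quad(j\le p).\tag{11}$$

We let the nominal trajectory approach the target along this mode. With a scale variable $s$, define

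$$\mathcal X_f=\{(\bar x,\delta,s):\ \|\bar x-sv\|_{M_0}\le\epsilon s,\ \ 0\le\delta\le\beta s,\ \ 0\le s\le s_0\}.$$

The terminal controller is $\bar u=s\nu+K_0(\bar x-sv)$, with $s^+=\lambda s$.

**Proposition 1.** There are $\epsilon,s_0>0$ such that $\mathcal X_f$ is invariant under the terminal controller and the dynamics in (4), and the tightened constraints hold on it.

*Proof.* On $\mathcal X_f$ we have $\bar\zeta=s\omega+O(\epsilon s)$. By (3),

$$\begin{aligned}
\|\bar x^+-\lambda sv\|_{M_0}&\le\rho\epsilon s+o(s),\\
\delta^+&\le\big(\rho\beta+\alpha r_0(\omega)+O(\epsilon)\big)s+o(s),\\
h_j(\bar\zeta)+c_j\delta&\le\big(c_j\beta-H_j\omega+O(\epsilon)\big)s+o(s)\qquad(j\le p).
\end{aligned}$$

Choose first $\epsilon$ and then $s_0$ small. By (11) and $\rho<\lambda$, the right sides are at most $\epsilon\lambda s$, $\beta\lambda s$ and $0$. The inactive constraints also hold for small $s_0$. ∎

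### E. TMPC Formulation and Closed-Loop Analysis

Fix $\theta\in(\lambda,1]$, a horizon $N\ge1$, and the stage cost $\ell=\|\bar x\|_Q^2+\|\bar u\|_R^2+w\delta^2$ with $Q,R\succ0$ and $w>0$. Choose $P$ so that $\ell\le P(1-\lambda^2/\theta^2)s^2$ on $\mathcal X_f$ under the terminal controller.

**Problem 1.** Given $x_k$, minimize

$$J=\sum_{i=0}^{N-1}\theta^{-2i}\ell(\bar\zeta_i,\delta_i)+\theta^{-2N}Ps^2$$

subject to (4) for $i<N$, $V(x_k,\bar x_0)\le\delta_0$, and $(\bar x_N,\delta_N,s)\in\mathcal X_f$.

The exponential weights are the classical device of [16]. The applied input is $u_k=\kappa(x_k,\bar\zeta_0)$. As in [1], the solver may return any feasible point that costs no more than the shifted previous solution.

**Theorem 5.** Suppose Assumption 2 holds, $\Gamma(\lambda)>1$ with $\rho<\lambda<\theta\le1$, and Problem 1 is feasible at $x_0$. Then it remains feasible, and the controller docks at level $1$ and rate $\theta$. Moreover,

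$$\sum_{k\ge0}\theta^{-2k}\|\zeta_k\|^2\le CJ_0,$$

where $J_0$ is the initial cost and $C$ does not depend on $x_0$. The feasible set contains every $x$ with $\|x-sv\|_{M_0}\le\epsilon s$ for some $s\in[0,s_0]$.

*Proof.* Assumption 2 gives $\zeta_k\in\mathcal Z$ and $V(x_{k+1},\bar x_1)\le\delta_1$. By Proposition 1, shifting the plan and appending the terminal controller gives a feasible point at time $k+1$.

Let $J_k$ be the cost at time $k$, and let $\ell_k$ be its first stage cost. The choice of $P$ gives $J_{k+1}\le\theta^2(J_k-\ell_k)$, so $\sum_k\theta^{-2k}\ell_k\le J_0$. Also, $\|\zeta_k\|\le\|\bar\zeta_0\|+C_V\delta_0$ implies $\|\zeta_k\|^2\le C\ell_k$. For the last claim, run the terminal controller from $(x,0,s)$. ∎

### F. Optimality for Fully Actuated Systems

A tube can be conservative. For $\hat F(\zeta)=x/2$ with the constraint $x\ge0$, we have $\Lambda=\{1/2\}$, so the margin is positive. Yet every tube has $\rho\ge1/2$ and $\Gamma^*=0$. In the following class, nothing is lost.

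**Theorem 6.** Let $A=I$, $B=T_sI$ with $T_s>0$, and $\|D\Phi(0)x\|=\|x\|$. Let $H_j=(n_j^\top,0)$ with unit vectors $n_j$. Put

$$\sigma=\max_{\|v\|=1}\min_{j\le p}n_j^\top v,\qquad\hat c=\frac{c_u}{T_s},\qquad\theta^*=\frac{(1+\sigma)(c_x+\hat c)}{\sigma+\hat c}.$$

Let $\theta\in(0,1]$. If $\theta<\theta^*$, no controller docks from a nonzero state at level $1$ and rate $\theta$. If $\theta>\theta^*$, Problem 1 with a Euclidean tube on a neighborhood of the target does so from an open set. In particular,

$$\gamma^*(1)=\frac1{c_x(1+1/\sigma)+c_u/T_s}.$$

*Proof. Lower bound.* Let $S$ be a robust mode of level $1$ and rate $\lambda$, scaled so that $\max_{x\in\Pi S}\|x\|=1$. Take $\zeta\in S$ attaining the maximum, and put $y=x+T_su$ and $t=\|y\|$.

The ball $\mathcal B_1(\zeta)$ has center $y$ and radius $d\ge c_x+\hat c(1-t)$. It lies in $\lambda\mathbb B$ and in each half-space $\{n_j^\top x\ge0\}$. Therefore $d\le\lambda-t$ and $d\le\sigma t$.

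The first inequality forces $t<1$ and $\hat c<1$. The second gives $t\ge(c_x+\hat c)/(\sigma+\hat c)$. Together they give

$$\lambda\ge c_x+\hat c+(1-\hat c)t\ge\theta^*.$$

If a controller docks at level $1$ and rate $\theta$, apply this to the robust modes of Theorem 1(a), with $(c_x,c_u)$ multiplied by $\gamma'<1$. Letting $\gamma'\to1$ yields $\theta\ge\theta^*$.

*Attainment.* Let $\theta^*<\lambda<\theta$. Then $\hat c<1$ and $c_x+\hat c<\theta^*$. Take

$$V=\|x-\bar x\|,\qquad\kappa=\bar u-(x-\bar x)/T_s,\qquad C_V=(1+T_s^{-2})^{1/2}.$$

Add the constraint $\|\zeta\|^2-\eta^2\le0$ with tightening constant $2\eta C_V$. This keeps both $\bar\zeta$ and $\zeta$ in the ball of radius $\eta$.

Given a small $\epsilon'>0$, choose $\eta$ small. The mean value theorem on this ball verifies Assumption 2 with $\alpha=1$, $\rho=c_x+\hat c+\epsilon'$, $K_0=-I/T_s$, $M_0=I$, and $c_j=1+\epsilon'$ for the original constraints. If $v$ attains $\sigma$, the mode $(v,(\lambda-1)v/T_s)$ gives

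$$\Gamma(\lambda)\ge\frac{(\lambda-\rho)\sigma}{(1+\epsilon')\big(c_x+\hat c(1-\lambda)\big)}.$$

Since $\lambda>\theta^*$, this exceeds $1$ for small $\epsilon'$, and Theorem 5 applies.

Finally, $\theta^*<1$ is equivalent to $c_x(1+1/\sigma)+\hat c<1$. Scaling $(c_x,c_u)$ gives the formula for the margin. ∎

## IV. Numerical Examples

We evaluate the formulas using the plants' exact Jacobians in place of learned ones, with the constants reported in [1]. Those constants are user-selected or grid-based, so the numbers are illustrations and not certificates. No simulations are reported.

### A. Inverted Pendulum

Place a wall $x_1\ge0$ at the upright position. The pair $v=(1,0)$, $\nu=-9.81$ is an inward mode of rate $1$. With $\rho=\sqrt{0.9775}$, $\alpha\approx0.858$, $c_1\approx3.405$ and $c_x=c_u=3\times10^{-4}$,

$$\Gamma^*\ge\Gamma(1)\approx\frac{0.01131}{0.858\cdot3.405\cdot3\times10^{-4}(\sqrt2+9.81)}\approx1.15.$$

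The metric of [1] thus passes the test for docking at the wall.

Now add a one-sided torque limit and neglect friction. With $\mu=e^{-\sqrt{9.81}\,T_s}\approx0.969$, the transfer function from $u$ to $x_1$ is a positive multiple of $(z+1)/\big((z-\mu)(z-1/\mu)\big)$. Its sign determines $\Lambda$.

| Active constraints | $\Lambda$ | Consequence |
|---|---|---|
| $x_1\ge0$ | $(0,1)$ | Every rate is possible for small errors. |
| $x_1\ge0,\ u\le0$ | $(\mu,1)$ | No controller docks at a rate $\theta\le\mu$. |
| $x_1\ge0,\ u\ge0$ | $(0,\mu)$ | A tube can work only if $\rho<\mu$. |

In the last row, there is no nearby admissible equilibrium to back off to, but the margin is positive. The tube of [1] has $\rho\approx0.989>\mu$, so it gives $\Gamma^*=0$ however small $c_x$ and $c_u$ are.

### B. Omni-directional Robot

Let the target be the apex of a planar wedge, so that $\sigma$ is the sine of its half-angle. Subtracting the heading from the sine observable preserves the span of the dictionary and puts the robot in the setting of Theorem 6.

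Keeping $c_x=4.2\times10^{-4}$ and $\hat c=0.035$, the critical value over all controllers is $\sigma=c_x/(1-c_x-\hat c)\approx4.4\times10^{-4}$. The metric reported in [1] gives $\Gamma^*\approx60\sigma$ and needs $\sigma$ above about $0.017$. A faster local tube therefore enters a wedge about 38 times narrower.

## V. Conclusion

Proportional error bounds can permit exact convergence to a target on the constraint boundary. Under a constraint qualification, the tolerable error is determined by the linearization, and it is positive exactly when a dominant decaying inward mode exists. For a contraction-based tube, the nominal trajectory must approach more slowly than the tube contracts, and $\Gamma^*=1$ is the threshold.

We have not settled the equality cases $\gamma=\gamma^*$, $\Gamma^*=1$ and $\theta=\theta^*$. The largest region of attraction, the number of vertices needed near the margin, and constraint satisfaction between sampling instants also remain open.
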